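\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\err}{err}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Tight Bounds at Every Error Quantile for\\ Differentially Private Continual Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In private continual counting, a mechanism reads $n$ bits and publishes every prefix sum while hiding any single bit. Recent work determined the optimal maximum error and the optimal mean squared error up to constant factors. A few time steps can dominate either quantity, so these results leave open how accurate a mechanism can be on most of the stream.

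We determine the optimal $k$-th largest error for every $k\le n/2$. For fixed privacy parameters it is $\Theta(\log n\sqrt{\log(n/k)})$ under approximate differential privacy and $\Theta(\log^{3/2}n\sqrt{\log(n/k)})$ under pure differential privacy. The lower bound holds for all $k$ at once, for arbitrary offline mechanisms, and with tight dependence on all $\eps\le1$ and $\delta\le1/4$. It follows that the blocked binary tree mechanism is optimal up to an absolute constant in every symmetric norm.

For fixed $\eps\le 1$ and $0<\delta\le1/4$ we also find the leading constant. If $n^{1-o(1)}\le k=o(n)$, the optimum over all mechanisms is $(1+o(1))\frac{\sigma}{\pi}\ln n\sqrt{2\ln(n/k)}$, where $\sigma$ is the Gaussian noise level needed for one count. The Gaussian square-root mechanism attains this value. For $k\le n^{1-\Omega(1)}$, non-Gaussian noise does strictly better.
\end{abstract}

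\section{Introduction}

If a private counter may be wrong on one day in a thousand, how accurate can it be on the other days? We study this question for \emph{private continual counting}. A bit arrives at each of $n$ time steps, each bit belongs to a different individual, and the number of ones seen so far must be estimated after every step under differential privacy (DP)~\cite{DMNS06}.

The problem is due to Dwork, Naor, Pitassi and Rothblum~\cite{DNPR10} and to Chan, Shi and Song~\cite{CSS10}, who gave the binary tree mechanism. For fixed privacy parameters, its maximum error is $O(\log^{3/2}n)$ with Gaussian noise and $O(\log^2n)$ with Laplace noise. Bairaktari, Dahl and Larsen~\cite{BDL26} proved that both bounds are optimal. Harrison and Leeman~\cite{HL26} obtained the tight dependence on $\eps$ and $\delta$, for the maximum error and for the mean squared error.

These lower bounds say little about how often a large error occurs. A bound on the mean squared error can be met by one outlier. A bound on the maximum error can be applied to a sample of about $n/k$ time steps, which is likely to miss the $k$ largest errors. For the $k$-th largest error this yields at best $\log^{3/2}(n/k)$ under approximate DP and $\log^2(n/k)$ under pure DP. That is the right order when $k\le n^{1-\Omega(1)}$, but it is only a constant when $k=n/1000$.

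We determine the entire sorted error vector down to its median. Table~\ref{tab} summarizes the bounds for fixed privacy parameters.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Error notion} & \textbf{Approximate DP} & \textbf{Pure DP} & \textbf{Lower bound}\\
\midrule
Maximum & $\log^{3/2}n$ & $\log^2n$ & \cite{BDL26,HL26}\\
Root mean square & $\log n$ & $\log^{3/2}n$ & \cite{HUU23,HL26}\\
\midrule
$k$-th largest, $k\le n/2$ & $\log n\sqrt{\log(n/k)}$ & $\log^{3/2}n\sqrt{\log(n/k)}$ & Theorem~\ref{thm:main}\\
Normalized $\ell_r$, $1\le r\le\log n$ & $\sqrt r\,\log n$ & $\sqrt r\,\log^{3/2}n$ & Corollary~\ref{cor:norms}\\
\bottomrule
\end{tabular}
\caption{Optimal error up to constant factors. Theorem~\ref{thm:sharp} gives the leading constant of the last two approximate-DP entries when $\log(n/k)$, respectively $r$, tends to infinity and is $o(\log n)$.}
\label{tab}
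\end{table}

Let $A$ be the $n\times n$ lower triangular all-ones matrix, so that $Ax$ lists the running counts of $x\in\{0,1\}^n$. A mechanism $M$ outputs a random vector $M(x)\in\R^n$, and its \emph{error vector} is $z=M(x)-Ax$. We write
\[
z^*_1\ge z^*_2\ge\dots\ge z^*_n
\]
for the numbers $|z_t|$ in sorted order. Our lower bounds let $M$ see all of $x$ in advance. Our upper bounds can be run online.

\begin{definition}[\cite{DMNS06}]
A mechanism $M$ is $(\eps,\delta)$-DP if $\Pr[M(x)\in S]\le e^\eps\Pr[M(x')\in S]+\delta$ for every measurable $S$ and all $x,x'$ that differ in one bit.
\end{definition}

Following~\cite{HL26}, put
\[
\eta=\max\{\eps,\delta\},\qquad L=\ln(n\eta),\qquad U=1+\min\{L,\ln(\eta/\delta)\},
\]
with $U=1+L$ when $\delta=0$. Define the \emph{profile} $\rho\in\R^n$ by
\[
\rho_k=\frac{L\sqrt U}{\eta}\cdot\sqrt{\min\{L,\ \ln(1+n/k)\}}.
\]

\begin{theorem}\label{thm:main}
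There are absolute constants $c,C>0$ such that the following holds whenever $0\le\eps\le1$, $0\le\delta\le1/4$ and $n\eta\ge C$.
\begin{enumerate}
\item[(a)] Every $(\eps,\delta)$-DP mechanism has an input on which
\[
\Pr\big[\,z^*_k\ge c\rho_k\ \text{ for all }k\le n/2\,\big]\ge1/3.
\]
\item[(b)] The binary tree mechanism on blocks of length $\lceil1/\eta\rceil$, with suitable Gaussian or Laplace noise, is $(\eps,\delta)$-DP and satisfies $\E[\max_{k\le n}z^*_k/\rho_k]\le C$ on every input.
\end{enumerate}
\end{theorem}

The case $k=1$ of part (a) contains both main theorems of~\cite{BDL26} and the maximum-error bound of~\cite{HL26}. The case $k=\lfloor n/2\rfloor$ contains the squared-error bound of~\cite{HL26}, and shows that it holds for the median error.

\paragraph{Optimality in Every Symmetric Norm.}
A norm is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. An example is the normalized $\ell_r$ norm $\|z\|_{(r)}=(\frac1n\sum_t|z_t|^r)^{1/r}$.

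\begin{corollary}\label{cor:norms}
Under the assumptions of Theorem~\ref{thm:main}, every symmetric norm satisfies
\[
\inf_{M}\max_x\E\|M(x)-Ax\|=\Theta(\|\rho\|)
\]
with absolute constants, where $M$ ranges over $(\eps,\delta)$-DP mechanisms. For the norm $\|\cdot\|_{(r)}$ with $1\le r\le\infty$, this is $\Theta(L\sqrt{U\min\{r,L\}}/\eta)$.
\end{corollary}

Indeed, a symmetric norm is a monotone function of $z^*$, and the first $\lfloor n/2\rfloor$ entries of $\rho$ carry at least a third of $\|\rho\|$. One mechanism is therefore optimal for all these norms together.

\paragraph{The Leading Constant.}
Let $\err_k$ be the infimum of $\max_x\E[z^*_k]$ over $(\eps,\delta)$-DP mechanisms. Let $\sigma=\sigma(\eps,\delta)$ be the smallest number such that adding $N(0,\sigma^2)$ to a single count is $(\eps,\delta)$-DP.

\begin{theorem}\label{thm:sharp}
Fix $0\le\eps\le1$ and $0<\delta\le1/4$. If $n/k\to\infty$ and $\ln(n/k)=o(\ln n)$, then
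\[
\err_k=(1+o(1))\,\frac{\sigma}{\pi}\,\ln n\,\sqrt{2\ln(n/k)}.
\]
If $r\to\infty$ and $r=o(\ln n)$, the optimal expected error in $\|\cdot\|_{(r)}$ is $(1+o(1))\frac\sigma\pi\sqrt{r/e}\,\ln n$. The Gaussian square-root mechanism attains both values.
\end{theorem}

The condition $\ln(n/k)=o(\ln n)$ cannot be relaxed.

\begin{theorem}\label{thm:nongauss}
Fix $\eps,\delta$ as in Theorem~\ref{thm:sharp} and $\kappa\in(0,1]$. There is $c_\kappa>0$ such that, if $\ln(n/k)/\ln n\to\kappa$, then $\err_k\le(1-c_\kappa)\frac\sigma\pi\ln n\sqrt{2\ln(n/k)}$ for all large $n$.
\end{theorem}

We do not determine the leading constant in this last range, for $k=\Theta(n)$, or under pure DP.

\paragraph{Overview.}
Like the earlier lower bounds, our attack compares summaries of the error on different subtrees of a tree over the stream. The new ingredient is to summarize a subtree by its error quantiles on a logarithmic scale. These summaries ignore outliers, and their movement along a root-to-leaf path can be bounded one level set at a time. Section~\ref{sec:overview} explains the idea. Sections~\ref{sec:main} and~\ref{sec:sharp} prove the lower bounds of Theorems~\ref{thm:main} and~\ref{thm:sharp}. The appendices contain two auxiliary lemmas, the upper bounds, and Theorem~\ref{thm:nongauss}.

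\section{Related Work}

\paragraph{Lower Bounds for Continual Counting.}
Bairaktari, Dahl and Larsen~\cite{BDL26} showed that the range of the noise accumulates along a tree. They also introduced the device of reading the noise only in subtrees that avoid the attacked bit. Harrison and Leeman~\cite{HL26} recast this through \emph{probes} on children of opposite parity in a four-ary tree, with a clipped martingale score and a random input. The attacks are related to the tree decoder of Ghazi et al.~\cite{GKK23}. We take the opposite-parity probing, the clipped score and the choice of group size from~\cite{HL26}. Their probes are the midrange and the mean, which we replace by quantiles.

\paragraph{Factorization Mechanisms.}
Fichtenberger, Henzinger and Upadhyay~\cite{FHU23} analyzed the square-root mechanism. The factor $(\ln n)/\pi$ in Theorem~\ref{thm:sharp} is the leading term of the factorization norm of $A$, which is now known up to an additive $o(1)$~\cite{HKUU26}. Lower bounds on that norm pair $A$ with a matrix of operator norm one~\cite{MNT20,HUU23}. We use the same pairing inside each tree node.

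\paragraph{Other Norms and Other Noise.}
Nikolov and Tang~\cite{NT24} study $\ell_r$ error for general unbiased mechanisms, with a gap that includes a factor of order $\sqrt r$. Corollary~\ref{cor:norms} shows that this factor is necessary for prefix sums. Dagan and Kur~\cite{DK22} showed that non-Gaussian noise can reduce the maximum error of general counting queries. The noise in Theorem~\ref{thm:nongauss} comes from a family of strictly subgaussian laws of Bobkov, Chistyakov and G\"otze~\cite{BCG24}. Its privacy analysis is a central limit argument in the style of~\cite{DRS22}.

\section{Proof Overview and Main Ideas}\label{sec:overview}

In this section $\eps$ and $\delta>0$ are constants, and $p=\ln(n/k)$. Suppose that all but $k$ errors are at most $R$. We explain why $R=\Omega(\sqrt p\log n)$.

\paragraph{Detecting a Step with Probes.}
An adversary who knows all bits but the $i$-th sees either the error vector $z$, or $z$ plus a unit step at time $i$. Build a tree of height $H=\Theta(\log n)$ over the stream. A probe assigns to each node a number that moves by $t$ when all errors below that node move by $t$. At each ancestor of $i$, the adversary compares probes on the two sides of $i$.

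If sibling probes typically differ by $w$, each comparison has signal-to-noise ratio $1/w$. For random $i$ the comparisons can be combined into a martingale, with ratio $\sqrt H/w$. Privacy therefore forces $w=\Omega(\sqrt H)$. It remains to find a probe for which $w$ is small.

\paragraph{Quantiles as Probes.}
The midrange gives $w=O(R/H)$ when there are no outliers, but one outlier destroys it. The median tolerates outliers, but a martingale argument for it gives only $w=O(R/\sqrt H)$. We use the upper $\theta$-quantile of the errors in a node, with $\ln(1/\theta)$ spread evenly over $[0,p]$. This probe looks as far into the tail as the outliers allow.

\paragraph{One Level Set at a Time.}
Fix a height $y$, and let $G$ be the fraction of errors above $y$ in the current node. Along a random path, $G$ is a martingale. The probe crosses $y$ in a step with probability about $|\Delta\ln G|/p$.

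The logarithm of a martingale drifts down by about half its quadratic variation, and it has room to fall only by $p$. Its total movement over $H$ steps is therefore $O(\sqrt{pH})$. Integrating over $y\in[-R,R]$ gives $w=O(R/\sqrt{pH})$. Together with $w=\Omega(\sqrt H)$, this gives $R=\Omega(\sqrt p\,H)$. For small $\delta$ and for pure DP we use a taller step and group privacy.

\paragraph{Removing the Constant Losses.}
Three changes give Theorem~\ref{thm:sharp}. First, $\ln(1/\theta)$ is confined to a short window that slides from $p$ at the root to $O(1)$ at the leaves. Relative to this window, a step of size $s$ in $\ln G$ causes a drift of $s^2/2+p/H\ge s\sqrt{2p/H}$. This produces the factor $\sqrt{2p}$. Second, we use a tree of large arity and compare the probes through a discrete Hilbert transform, which produces $(\ln n)/\pi$. Third, we normalize the score so that it is asymptotically Gaussian for every error vector, which produces $\sigma$.

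\section{Formal Lower Bound Proof for All Quantiles}\label{sec:main}

We first set up the tree for a general even arity $2b$, since Section~\ref{sec:sharp} uses it too.

\paragraph{Tree Structure.}
Take a complete $2b$-ary tree of height $H$, and let $m=\lfloor n/(2b)^H\rfloor$. Leaf $i$ \emph{owns} the block of times $(i-1)m+1,\dots,im$, and a node owns the blocks of the leaves below it. The root owns at least $nm/(m+1)$ times. A \emph{$D$-step at $i$} is a vector in $[0,D]^n$ that equals $0$ before block $i$ and $D$ after it.

Let $X$ be uniform in $\{0,\dots,m\}^{(2b)^H}$. The input $x(X)$ has ones in the first $X_i$ positions of each block $i$, and zeros everywhere else. For the two lower bounds, $z$ denotes $M(x(X))-Ax(X)$. The next lemma is proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:shift}
Let $M$ be $(\eps,\delta)$-DP and let $D\ge1$ be an integer. For each leaf $i$ there is a $D$-step $s^i$ at $i$, determined by $X$, such that every measurable $S\subseteq\R^n$ satisfies
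\[
\Pr[z+s^i\in S]\le e^{D\eps}\Pr[z\in S]+\delta\sum_{j=0}^{D-1}e^{j\eps}+\frac D{m+1}.
\]
\end{lemma}

By averaging, $i$ and $S$ may depend on randomness independent of $(X,z)$.

\paragraph{Probes.}
A \emph{probe} for a node is a function of the entries it owns that increases by $t$ when $t$ is added to all of them. Let $i$ be a uniformly random leaf, with path $u_0,\dots,u_H$ from the root.

At level $\ell$, number the children of $u_{\ell-1}$ from left to right. The \emph{probed children} $v_1,\dots,v_b$ are those whose parity differs from that of $u_\ell$. Set $a_\ell=a$ if $u_\ell$ lies between $v_a$ and $v_{a+1}$. Set $a_\ell=b$ if $u_\ell$ is the first or the last child. Let $\chi^a\in\R^b$ be the indicator vector of $\{j:j>a\}$, so that $\chi^b=0$. Two facts follow from the definitions.
\begin{enumerate}
\item[(P1)] Given $u_0,\dots,u_{\ell-1}$ and the parity of $u_\ell$, the probed children are fixed and $a_\ell$ is uniform in $\{1,\dots,b\}$.
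\item[(P2)] Adding a $D$-step at $i$ changes the vector of probes of $v_1,\dots,v_b$ by $D\chi^{a_\ell}$ plus a constant vector.
\end{enumerate}

For a node $u$, let $G_u(y)$ be the fraction of its times $t$ with $z_t>y$. For $0<\theta<1$ let $Q_u(\theta)=\inf\{y:G_u(y)\le\theta\}$. Then $Q_u(\theta)$ is a probe, and
\begin{equation}\label{eq:inverse}
Q_u(\theta)>y\iff G_u(y)>\theta.
\end{equation}
For fixed $z$ and $y$, the sequence $G_{u_0}(y),\dots,G_{u_H}(y)$ is a martingale.

\paragraph{Quantiles Move Slowly.}
The following lemma takes the place of the range and variance potentials of earlier proofs.

\begin{lemma}\label{lem:slow}
Let $0<p\le H$ and $q=1/(e^p-1)$. Let $\theta_1,\dots,\theta_H$ be independent of the path, each with distribution function $\Psi(g)=\ln(1+g/q)/p$ on $[0,1]$. Then every fixed $z\in[-R,R]^n$ satisfies
\[
\sum_{\ell=1}^H\E\,\big|Q_{u_\ell}(\theta_\ell)-Q_{u_{\ell-1}}(\theta_\ell)\big|\le4R\sqrt{H/p}.
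\]
\end{lemma}

\begin{proof}
Put $\Delta_\ell(y)=\ln(q+G_{u_\ell}(y))-\ln(q+G_{u_{\ell-1}}(y))$. By~\eqref{eq:inverse}, $y$ lies between the two quantiles exactly when $\theta_\ell$ lies between $G_{u_\ell}(y)$ and $G_{u_{\ell-1}}(y)$. Given the path, this has probability $|\Delta_\ell(y)|/p$. The sum in the lemma therefore equals
\[
\frac1p\int_{-R}^R\sum_{\ell}\E|\Delta_\ell(y)|\,dy.
\]
Fix $y$. The martingale property gives $\E e^{\Delta_\ell}=1$, and telescoping gives $\sum_\ell\Delta_\ell\ge\ln\frac q{1+q}=-p$. Hence
\[
\sum_\ell\E[e^{\Delta_\ell}-1-\Delta_\ell]\le p.
\]
For all real $t$ we have $e^t-1-t\ge t^2/(2+|t|)$. This is clear for $t\ge0$, and for $t<0$ it is equivalent to $\tanh(|t|/2)\le|t|/2$. The function $t^2/(2+t)$ is convex on $[0,\infty)$. So $\bar\Delta=\frac1H\sum_\ell\E|\Delta_\ell|$ satisfies $\bar\Delta^2/(2+\bar\Delta)\le p/H\le1$. This gives first $\bar\Delta\le2$ and then $\bar\Delta\le2\sqrt{p/H}$. Integrating over $y$ proves the lemma.
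\end{proof}

\paragraph{Parameters.}
We now prove Theorem~\ref{thm:main}(a). We may assume that $L$ exceeds any absolute constant. In this section $o(1)$ refers to $L\to\infty$, uniformly in everything else. Set
\[
b=2,\quad H=\lfloor L/2\rfloor,\quad U_0=\min\Big\{U,\frac H{1600^2}\Big\},\quad D=\max\Big\{1,\Big\lfloor\frac{U_0}{8\eta}\Big\rfloor\Big\},\quad w=\frac D{1600}\sqrt{\frac H{U_0}}.
\]
Then $1\le U_0=\Theta(U)$, $D=\Theta(U/\eta)$, $D\eps\le U_0$ and $w\ge D$. Since $m+1>n2^{-L}\ge e^{0.3L}/\eta$, we have $D/(m+1)=o(1)$. Also
\begin{equation}\label{eq:group}
\delta\sum_{j<D}e^{j\eps}\le1/4.
\end{equation}
For $D=1$ this is the assumption on $\delta$. For $D>1$, the bound $\delta/\eta\le e^{1-U_0}$ shows that the left side is at most $\frac{U_0}8e^{1-7U_0/8}\le\frac17$.

For each integer $j\ge0$ with $p_j:=2^j\ln3\le H$, define
\[
q_j=\frac1{e^{p_j}-1},\qquad k_j=\lceil q_jn\rceil,\qquad R_j=10^{-6}\,w\sqrt{Hp_j}.
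\]
Note that $q_j\le q_0=1/2$, $R_j\ge w$ and $R_j=\Theta(L\sqrt{Up_j}/\eta)$.

\paragraph{The Privacy Attack.}
The attack draws a uniform leaf $i$ and an independent uniform $\lambda\in[1/2,1]$. Given a vector $z$, it finds the smallest $j=j(z)$ with $z^*_{k_j}\le\lambda R_j$. If there is none, it rejects. Otherwise it draws independent $\theta_1,\dots,\theta_H$ as in Lemma~\ref{lem:slow} with $p=p_j$. At level $\ell$ it computes $d_\ell=Q_{v_2}(\theta_\ell)-Q_{v_1}(\theta_\ell)$ from the two probed children. It accepts if
\[
T:=\sum_{\ell=1}^H(-1)^{a_\ell-1}\clip\Big(\frac{d_\ell}{2w}\Big)\ \ge\ 4\sqrt{U_0H},
\]
where $\clip$ truncates to $[-1,1]$.

Fix $X$ and $z$. Given $\lambda$, property (P1) makes $T$ a sum of martingale differences in $[-1,1]$. By Azuma's inequality, each of the events $T\ge4\sqrt{U_0H}$ and $T\le-4\sqrt{U_0H}$ has probability at most $e^{-8U_0}$. In particular,
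\begin{equation}\label{eq:null}
\Pr[\text{the attack accepts }z]\le e^{-8U_0}.
\end{equation}

Adding $s^i$ changes each $z^*_k$ by at most $D$. So the probability over $\lambda$ that it changes $j(z)$ is at most $\sum_j2D/R_j=o(1)$. Suppose it does not, and let $T'$ be the score of $z+s^i$ with the same $\theta_\ell$. By (P2), $d_\ell$ increases by $D$ if $a_\ell=1$ and is unchanged otherwise. Thus no term of the score decreases. Call level $\ell$ \emph{informative} if $a_\ell=1$ and $|d_\ell|\le w$. Since $D\le w$, each informative level contributes exactly $D/(2w)$ to $T'-T$.

\begin{lemma}\label{lem:informative}
Fix $z$ and $j$ with $z^*_{k_j}\le R_j$. With probability at least $0.43$, at least $H/100$ levels are informative.
\end{lemma}

\begin{proof}
Drop the index $j$. Let $\beta_u$ be the fraction of the times of $u$ with $|z_t|>R$. Fewer than $qn$ times have this property, so $\beta_{u_0}\le(1+o(1))q$. By Doob's maximal inequality, with probability at least $0.44$ we have $\beta_{u_\ell}\le1.8q$ for all $\ell$.

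Suppose $\beta_u\le1.8q$. The values $\theta$ with $|Q_u(\theta)|\le R$ form an interval of length $1-\beta_u$. Since $\Psi$ is concave, this interval has probability at least
\[
1-\Psi(\beta_u)\ge1-\frac{\ln2.8}{\ln3}>0.06.
\]
Call level $\ell$ a \emph{candidate} if $a_\ell=1$ and $|Q_{u_{\ell-1}}(\theta_\ell)|\le R$. Given the earlier levels, this has probability at least $0.03$ whenever $\beta_{u_{\ell-1}}\le1.8q$. By Azuma's inequality, there are at least $0.02H$ candidates with probability at least $0.44-o(1)$.

Let $\widetilde Q$ denote quantiles truncated to $[-2R,2R]$. These are the quantiles of the truncated vector $z$. Call level $\ell$ \emph{unstable} if one of the four children $v$ of $u_{\ell-1}$ has $|\widetilde Q_v(\theta_\ell)-\widetilde Q_{u_{\ell-1}}(\theta_\ell)|>w/2$. By Lemma~\ref{lem:slow} and Markov's inequality, the expected number of unstable levels is at most
\[
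4\cdot\frac2w\cdot8R\sqrt{H/p}=64\cdot10^{-6}H.
\]
So more than $0.01H$ levels are unstable with probability at most $0.0064$.

At a candidate level that is not unstable, every child has $|\widetilde Q_v(\theta_\ell)|\le R+w/2<2R$. Truncation therefore had no effect, and $|d_\ell|\le w$. Such a level is informative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If $H/100$ levels are informative, then $T'-T\ge DH/(200w)=8\sqrt{U_0H}$. If also $T\ge-4\sqrt{U_0H}$, the attack accepts $z+s^i$. Averaging over $X,z,\lambda$, it accepts $z+s^i$ with probability at least $0.42\Pr[j(z)\text{ exists}]-o(1)$. Lemma~\ref{lem:shift}, with~\eqref{eq:group} and~\eqref{eq:null}, gives
\[
0.42\Pr[j(z)\text{ exists}]\le e^{-7U_0}+\tfrac14+o(1).
\]
So $j(z)$ exists with probability at most $2/3$. For some value of $X$, then, with probability at least $1/3$ we have $z^*_{k_j}>R_j/2$ for all $j$.

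Given $k\le n/2$, take the largest $j$ with $p_j\le\min\{H,\ln(1+n/k)\}$. It exists because $n/k\ge2$. Then $k_j\ge k$, and $p_j$ is at least half of that minimum. On the event above, $z^*_k\ge z^*_{k_j}>R_j/2\ge c\rho_k$.
\end{proof}

\section{Formal Lower Bound Proof for the Leading Constant}\label{sec:sharp}

We now prove the lower bounds of Theorem~\ref{thm:sharp}. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put
\begin{equation}\label{eq:Gamma}
\Gamma(t)=\Phi\Big(\frac t2-\frac\eps t\Big)-e^\eps\Phi\Big(-\frac t2-\frac\eps t\Big),\qquad\text{so that}\qquad\Gamma'(t)=\varphi\Big(\frac t2-\frac\eps t\Big).
\end{equation}
Adding standard Gaussian noise to a function of $\ell_2$-sensitivity $t$ is $(\eps,\delta)$-DP if and only if $\Gamma(t)\le\delta$~\cite{BW18}. Thus $\mu:=1/\sigma$ satisfies $\Gamma(\mu)=\delta$. The next lemma, proved in Appendix~\ref{app:aux}, says that randomizing the noise level does not help.

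\begin{lemma}\label{lem:tangent}
If $0\le\eps\le1$ and $0<\delta\le1/4$, then $\Gamma(\mu/h)\ge\delta-\mu\Gamma'(\mu)(h-1)$ for all $h>0$.
\end{lemma}

\paragraph{A Discrete Hilbert Transform.}
Let $K_0$ be the $b\times b$ matrix with entries $K_0(a,j)=1/(\pi(j-a-\frac12))$. The numbers $1/(\pi(d-\frac12))$, $d\in\mathbb Z$, are the Fourier coefficients of $t\mapsto\mathrm ie^{\mathrm it/2}$ on $(0,2\pi)$. This function has modulus one, so $\|K_0\|\le1$ in operator norm.

Let $\Pi$ be the projection orthogonal to the constant vectors, let $K=\Pi K_0\Pi$, and let $J$ have columns $\chi^1,\dots,\chi^b$. Then
\[
\tr(K_0J)=\sum_{d=1}^{b-1}\frac{b-d}{\pi(d-\frac12)}=\frac b\pi\ln b+O(b).
\]
The matrix $K-K_0$ has rank at most $2$ and norm at most $2$, and $\|J\|\le b$. Hence
\begin{equation}\label{eq:Lambda}
\Lambda:=\frac1b\tr(KJ)-1=\frac{\ln b}\pi+O(1).
\end{equation}

\paragraph{Parameters.}
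Fix $\gamma\in(0,1/10)$. Choose $b$ so large that $\Lambda\ge(1-\gamma)\ln(2b)/\pi$. Then choose $W\ge2/\gamma^3$ with $e^{\gamma W}\ge2b/\gamma$. These three constants stay fixed as $n\to\infty$. The constants in $O(\gamma)$ depend only on $\eps,\delta$. Other implicit constants may depend on $\gamma,b,W$, but never on $z$.

Use the tree of Section~\ref{sec:main} with $H=\lfloor\log_{2b}(n/\ln n)\rfloor$ and $D=1$, so that $m\to\infty$. Let $p=\ln(n/k)$. Define $\tau_\ell=\tau_0e^{\alpha\ell}$ by
\[
\tau_0=pe^{-p},\qquad\tau_H=e^{-W}/2.
\]
The assumptions on $k$ give $\alpha=(1+o(1))p/H\to0$. We write $\avg$ and $\sd$ for the mean and standard deviation of a finite list under the uniform distribution.

\paragraph{A Sliding Window of Quantiles.}
Put
\[
f(g)=\min\{\ln(1+g),W\},\qquad\Psi_\ell(g)=\frac{(f(g/\tau_\ell)-\gamma W)_+}{(1-\gamma)W}.
\]
Each $\Psi_\ell$ is a continuous distribution function that equals $0$ on $[0,\tau_0]$ and $1$ on $[1/2,1]$. For a node $v$ at depth $\ell$, define
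\[
c^+_v(z)=\int_0^1Q_v(\theta)\,d\Psi_\ell(\theta),\qquad c_v(z)=\frac{c^+_v(z)-c^+_v(-z)}2.
\]
Both are probes. The next inequality describes one step of the path for one level set.

\begin{lemma}\label{lem:onestep}
Let $\alpha>0$ be small enough in terms of $\gamma,b,W$. Let $g_1,\dots,g_{2b}\ge0$ have mean $g$, and let $s=\sd_j\,(f(g_j)-\gamma W)_+$. Then
\[
\avg_j\exp\big(\gamma(f(g_j)-f(e^\alpha g))\big)\le\exp\big(-\gamma(1-2\gamma)\sqrt{2\alpha}\,s\big).
\]
\end{lemma}

\begin{proof}
If $f(e^\alpha g)=W$, all exponents on the left lie in $[-\gamma W,0]$. The left side is then at most $1-c'\max_j(W-f(g_j))\le e^{-c's}$ for some $c'=c'(\gamma,b,W)>0$. This suffices for small $\alpha$.

Otherwise put $\Delta_j=f(g_j)-\ln(1+g)\in[-W,W]$, so that $\avg_je^{\Delta_j}\le1$. The function $\psi(t)=1-e^{\gamma t}+\gamma(e^t-1)$ is positive for $t\ne0$, and $\avg_je^{\gamma\Delta_j}\le1-\avg_j\psi(\Delta_j)$. By convexity in $\alpha$, we have $\ln(1+e^\alpha g)-\ln(1+g)\ge\alpha g/(1+g)$. So the left side is at most $e^{-E}$, where
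\[
E=\gamma\alpha\frac g{1+g}+\avg_j\psi(\Delta_j)\ge0.
\]
This settles the case $s=0$. If $s>0$, some $1+g_j$ exceeds $e^{\gamma W}$. Then $1+g\ge1/\gamma$, and so $g/(1+g)\ge1-\gamma$.

Since $\psi(0)=\psi'(0)=0$ and $\psi''(0)=\gamma(1-\gamma)$, there is $t_0>0$ such that $\psi(t)\ge\gamma(1-2\gamma)t^2/2$ for $|t|\le t_0$. Suppose that all $|\Delta_j|\le t_0$. Using $s^2\le\avg_j\Delta_j^2$, we get
\[
E\ge\gamma(1-2\gamma)(\alpha+s^2/2)\ge\gamma(1-2\gamma)\sqrt{2\alpha}\,s.
\]
If instead some $|\Delta_j|>t_0$, then $E$ is at least a positive constant. As $s\le W$, this suffices for small $\alpha$.
\end{proof}

Let $S_\ell$ be the standard deviation of $c_v$ over all $2b$ children $v$ of $u_{\ell-1}$. Put $\omega=(1-\gamma)(1-2\gamma)\sqrt{2\alpha}$.

\begin{lemma}\label{lem:path}
Fix $z$ and $R>0$ with $z^*_k\le R$. With probability at least $1-\gamma-o(1)$ over the path, $\sum_{\ell=1}^HS_\ell\le(1+\gamma)R/\omega$.
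\end{lemma}

\begin{proof}
Fix $y$. Let $f_\ell=f(G_{u_\ell}(y)/\tau_\ell)$, and let $s_\ell(y)$ be the standard deviation of $\Psi_\ell(G_v(y))$ over the children $v$ of $u_{\ell-1}$. Apply Lemma~\ref{lem:onestep} to the numbers $G_v(y)/\tau_\ell$, for which $e^\alpha g=G_{u_{\ell-1}}(y)/\tau_{\ell-1}$. It shows that
\[
\exp\Big(\gamma\Big(f_\ell-f_0+\omega W\sum_{\ell'\le\ell}s_{\ell'}(y)\Big)\Big)
\]
is a supermartingale. Hence $Y(y):=(f_H-f_0+\omega W\sum_\ell s_\ell(y))_+$ has expectation at most $1/\gamma$. We have $f_0\le W$ and $f_H\ge0$, and $f_H=W$ if $G_{u_H}(y)\ge1/2$. Therefore
\[
\omega\sum_\ell s_\ell(y)\le\one\{G_{u_H}(y)<1/2\}+Y(y)/W.
\]
Define $s'_\ell(y)$ and $Y'(y)$ in the same way for the vector $-z$ at height $-y$. If $y$ is not an entry of $z$, the fractions of entries of $u_H$ above and below $y$ sum to one. At most one of the two indicators is then nonzero, so
\begin{equation}\label{eq:twosided}
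\omega\sum_\ell(s_\ell(y)+s'_\ell(y))\le1+(Y(y)+Y'(y))/W.
\end{equation}

As before, let $\beta_u$ be the fraction of the times of $u$ with $|z_t|>R$. Then $\beta_{u_0}\le(1+o(1))e^{-p}$. By Doob's inequality, with probability $1-O(1/p)$ every node on the path has $\beta_u\le\tau_0/(2b)$. On this event every child $v$ of every $u_{\ell-1}$ has $\beta_v\le\tau_0\le1/2$. So $\Psi_\ell(G_v(y))$ equals $0$ for $y\ge R$ and $1$ for $y<-R$, and~\eqref{eq:inverse} gives
\[
c^+_v(z)=-R+\int_{-R}^R\Psi_\ell(G_v(y))\,dy.
\]
The same holds for $-z$. Since $\sd$ is a seminorm, $S_\ell\le\frac12\int_{-R}^R(s_\ell+s'_\ell)\,dy$. By~\eqref{eq:twosided},
\[
\omega\sum_\ell S_\ell\le R+\frac1{2W}\int_{-R}^R(Y+Y')\,dy.
\]
The last term has expectation at most $2R/(\gamma W)\le\gamma^2R$. It exceeds $\gamma R$ with probability at most $\gamma$.
\end{proof}

\paragraph{A Normalized Score.}
Let $w=H^{1/3}$. For $c\in\R^b$ put
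\[
\nu(c)=\sqrt{\sd(c)^2+w^2},\qquad F(c)=Kc/\nu(c).
\]
The map $F$ ignores constant shifts of $c$, and satisfies $\avg_aF_a=0$ and $\avg_aF_a^2\le1$. Its first and second derivatives are $O(1/w)$ and $O(1/w^2)$. The derivative of $\nu$ in direction $\chi^a$ has absolute value at most $\sd(\chi^a)\le1$. So the directional derivatives of $F$ satisfy
\begin{equation}\label{eq:div}
\avg_a\partial_{\chi^a}F_a=\frac{\tr(KJ)/b-\avg_a(F_a\,\partial_{\chi^a}\nu)}{\nu}\ge\frac\Lambda\nu.
\end{equation}

Let $c^\ell=(c_{v_1},\dots,c_{v_b})$ list the probes of the probed children at level $\ell$. Let $\zeta_1,\dots,\zeta_H$ be independent random signs. Define
\[
\xi_\ell=F_{a_\ell}(c^\ell)+\zeta_\ell\sqrt{1+\gamma-\avg_aF_a(c^\ell)^2},\qquad T(z)=\frac{\xi_1+\dots+\xi_H}{\sqrt{(1+\gamma)H}}.
\]
By (P1), for fixed $z$ the $\xi_\ell$ are bounded martingale differences with conditional variance exactly $1+\gamma$. The martingale central limit theorem applies along every sequence of vectors $z$. Hence
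\begin{equation}\label{eq:clt}
\sup_{z,t}\big|\Pr[T(z)>t]-\Phi(-t)\big|=o(1).
\end{equation}
Finally, let
\begin{equation}\label{eq:R0}
R_0:=\frac{\sigma\Lambda\omega H^{3/2}}{(1+\gamma)^{3/2}}\ \ge\ (1-O(\gamma))\,\frac\sigma\pi\ln n\sqrt{2p}.
\end{equation}

\begin{lemma}\label{lem:drift}
Fix $z$, a $1$-step $s^i$ for each leaf $i$, and $h\ge\gamma$ with $z^*_k\le hR_0$. With probability at least $1-\gamma-o(1)$,
\[
T(z+s^i)\ge T(z)+\mu/h-o(1).
\]
\end{lemma}

\begin{proof}
Let $\Delta_\ell$ be the change in $\xi_\ell$. By (P2), it results from replacing $c^\ell$ by $c^\ell+\chi^{a_\ell}$, so $|\Delta_\ell|=O(1/w)$. Condition on the earlier levels and on the parity of $u_\ell$. The term containing $\zeta_\ell$ has mean zero. By Taylor's theorem and~\eqref{eq:div}, the conditional mean of $\Delta_\ell$ is at least $\Lambda/\nu(c^\ell)-O(w^{-2})$.

The average of $\sd(c^\ell)^2$ over the two parities is at most $S_\ell^2$. By convexity of $t\mapsto t^{-1/2}$, the mean of $\Delta_\ell$ given only the earlier levels is at least $\Lambda/(S_\ell+w)-O(w^{-2})$. The centered changes have total variance $O(H/w^2)$, and $H/w^2=o(\sqrt H)$. By Chebyshev's inequality and then Cauchy--Schwarz, with probability $1-o(1)$,
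\[
\sum_\ell\Delta_\ell\ge\sum_\ell\frac\Lambda{S_\ell+w}-o(\sqrt H)\ge\frac{\Lambda H^2}{\sum_\ell S_\ell+Hw}-o(\sqrt H).
\]
Apply Lemma~\ref{lem:path} with $R=hR_0$. Since $R/\omega=\Omega(H^{3/2})$, the term $Hw$ is negligible. Dividing by $\sqrt{(1+\gamma)H}$ and inserting the definition of $R_0$ proves the claim.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:sharp}]
Put
\[
h(z)=\gamma+z^*_k/R_0,\qquad t(h)=\frac\mu{2h}+\frac{\eps h}\mu.
\]
The attack accepts $z$ if $T(z)>t(h(z))$. Adding $s^i$ changes $h(z)$ by at most $1/R_0$, and $t$ is Lipschitz on $[\gamma,\infty)$. So the threshold changes by $o(1)$.

Fix $(X,z)$ and write $h=h(z)$. By~\eqref{eq:clt}, the attack accepts $z$ with probability $\Phi(-t(h))+o(1)$. By Lemma~\ref{lem:drift}, it accepts $z+s^i$ with probability at least $\Phi(\mu/h-t(h))-\gamma-o(1)$. Moreover $\Phi(\mu/h-t(h))-e^\eps\Phi(-t(h))=\Gamma(\mu/h)$. Averaging over $(X,z)$ and applying Lemma~\ref{lem:shift} gives
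\[
\E\,\Gamma(\mu/h(z))\le\delta+\gamma+o(1).
\]
Lemma~\ref{lem:tangent} now yields $\E h(z)\ge1-O(\gamma)$, that is, $\E z^*_k\ge(1-O(\gamma))R_0$. Some input is at least as bad as the average. Since $\gamma$ is arbitrary, \eqref{eq:R0} proves the bound on $\err_k$.

For the norm $\|\cdot\|_{(r)}$, take $k=\lceil ne^{-r/2}\rceil$. Then $2\ln(n/k)=(1+o(1))r$ and $\|z\|_{(r)}\ge(k/n)^{1/r}z^*_k\ge e^{-1/2}z^*_k$.
\end{proof}

\appendix

\section{Auxiliary Lemmas}\label{app:aux}

The first proof is a variant of the random-input reductions in~\cite{BDKT12,BDL26,HL26}. It keeps every time step and loses nothing in $\eps$.

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
The event $X_i<D$ has probability at most $D/(m+1)$. On it, let $s^i$ be any fixed $D$-step at $i$. Otherwise put $X'=X-De_i$ and $s^i=Ax(X)-Ax(X')$. This is a $D$-step at $i$, and $z+s^i=M(x(X))-Ax(X')$. The inputs $x(X)$ and $x(X')$ differ in $D$ bits. Applying the DP inequality $D$ times gives, for each such value of $X$,
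\[
\Pr[z+s^i\in S\mid X]\le e^{D\eps}\Pr[M(x(X'))-Ax(X')\in S\mid X]+\delta\sum_{j<D}e^{j\eps}.
\]
The map $X\mapsto X'$ is injective and $X$ is uniform. So the probabilities on the right, weighted by the law of $X$ and summed over $X_i\ge D$, total at most $\Pr[z\in S]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
The value $\Gamma(3/2)$ decreases with $\eps$. At $\eps=1$ it equals $\Phi(1/12)-e\Phi(-17/12)>0.3$. Hence $\mu<3/2$. Let $g(h)=\Gamma(\mu/h)$. By~\eqref{eq:Gamma}, $g'<0$ and
\[
h^3\frac d{dh}\ln|g'(h)|=\frac{\mu^2}4-2h^2-\frac{\eps^2h^4}{\mu^2}.
\]
So $g$ is concave on $(0,h_0]$ and convex on $[h_0,\infty)$, for some $h_0\le\mu/\sqrt8<1$. The right side of the claimed inequality is the tangent to $g$ at $1$. It lies below $g$ on $[h_0,\infty)$. At $h=0$ its value is at most $\frac14+\frac3{2\sqrt{2\pi}}<1=g(0+)$. By concavity, it lies below $g$ on $(0,h_0]$ as well.
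\end{proof}

\section{Matching Upper Bounds}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Group the stream into blocks of length $\lceil1/\eta\rceil$. Build a binary tree with $H=O(L)$ levels over the complete blocks, and add independent noise to the count at every node. At time $t$, estimate the count of the completed blocks by a sum of at most $H$ noisy counts. The error is a noise term $y_t$ plus a bias of at most $1/\eta$. Each bit affects at most $H$ nodes.

If $\ln(\eta/\delta)\ge L$, then $\eta=\eps$ and $U=1+L$. In this case Laplace noise of scale $H/\eps$ gives pure DP. Otherwise $U=1+\ln(\eta/\delta)$, and we use Gaussian noise of standard deviation $\sqrt H/t_0$, where $t_0=\eta/(2\sqrt U)$. We check that $\Gamma(t_0)\le\delta$ by integrating $\Gamma'$. If $\eta=\delta$, then $\Gamma(t_0)\le t_0\le\delta$. If $\eta=\eps$, then $\Gamma(t_0)\le t_0\varphi(2\sqrt U-1/4)\le\eps e^{-U}\le\delta$.

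A sum of at most $H$ independent standard Laplace variables has $L^r$ norm $O(\sqrt{rH}+r)$. So in both cases there is $B=O(L\sqrt U/\eta)$ with $\E|y_t|^r\le(B\sqrt r)^r$ for all integers $2\le r\le L+2$. Extend $y$ to length at most $2n$ by repeating its last value, so that each nonzero value occurs at least $1/\eta$ times. Let $Y=\max_r\|y\|_{(r)}/(B\sqrt r)$ over these $r$. For $s\ge2$, Markov's inequality gives $\Pr[Y>s]\le\sum_{r\ge2}s^{-r}\le2s^{-2}$. Hence $\E Y=O(1)$.

For each $k$, take $r=1+\lceil\min\{L,\ln(1+n/k)\}\rceil$. Then
\[
y^*_k\le\Big(\frac{2n}{\max\{k,1/\eta\}}\Big)^{1/r}\|y\|_{(r)}=O(Y\rho_k).
\]
The bias is $O(\rho_k)$ too.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:sharp}]
Let $P$ be the lower triangular Toeplitz matrix with $P_{t,i}=\pi_{t-i}$, where $\pi_j=4^{-j}\binom{2j}j$. Then $P^2=A$ and $\sum_{j<t}\pi_j^2=(\ln t)/\pi+O(1)$; see~\cite{FHU23}. The square-root mechanism adds independent Gaussian noise of standard deviation $\sigma\|Pe_1\|_2$ to $Px$ and multiplies the result by $P$. It is $(\eps,\delta)$-DP. Each $z_t$ is a centered Gaussian with standard deviation at most $V=\sigma((\ln n)/\pi+O(1))$.

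For any random vector $z$ and any $\theta>0$, we have $ke^{\theta z^*_k}\le\sum_t(e^{\theta z_t}+e^{-\theta z_t})$. Jensen's inequality gives
\begin{equation}\label{eq:mgf}
\E z^*_k\le\frac1\theta\Big(\ln\frac{2n}k+\max_{t,\pm}\ln\E e^{\pm\theta z_t}\Big).
\end{equation}
Optimizing $\theta$ yields $\E z^*_k\le V\sqrt{2\ln(2n/k)}$. Also, by Stirling's formula, $\E\|z\|_{(r)}\le V(\E|N(0,1)|^r)^{1/r}=(1+o(1))V\sqrt{r/e}$.
\end{proof}

\section{Non-Gaussian Noise}\label{app:nongauss}

\begin{proof}[Proof of Theorem~\ref{thm:nongauss}]
By padding, assume that $n$ is a power of two. Let $P$ be as above, and let $O$ be the orthogonal matrix whose columns form the Haar basis.

\emph{The factorization.} We have $\pi_j=\Theta((j+1)^{-1/2})$ and $\pi_j-\pi_{j+1}=\pi_j/(2j+2)$. A Haar vector supported on $d$ positions has inner product at most $d^{-1/2}\sum_{j<d}\pi_j$ in absolute value with any column of $P$. So all entries of $O^{\top}P$ are bounded by an absolute constant.

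Next fix a row $t$, and let $j\ge1$ satisfy $3\cdot2^j\le t$. The positions $i$ with $2^j\le t-i<3\cdot2^j$ contain a dyadic interval of length $2^j$. The corresponding entry of $PO$ is $2^{-j/2}$ times a sum of $2^{j-1}$ differences of the same sign, each of size $\Theta(2^{-j/2})$. So row $t$ of $PO$ has at least $\log_2t-3$ entries with absolute value in $[c_1,c_2]$, for absolute constants $c_1,c_2>0$.

\emph{The noise.} Put $\theta=\sqrt{2\pi\kappa}$, $\omega=1/(\theta c_2)$ and
\[
g(y)=3-4e^{\omega^2/2}\cos(\omega y)+e^{2\omega^2}\cos(2\omega y).
\]
For a small constant $\tau>0$, let $\xi$ have independent coordinates with density $\varphi(y)(1-\tau g(y))=:e^{-V(y)}$. A Gaussian integral gives
\[
\E e^{u\xi_1}=e^{u^2/2}\big(1-8\tau\sin^4(\omega u/2)\big).
\]
So this is a probability density with mean zero and variance one. In particular $\int yg'\varphi=\int(y^2-1)g\varphi=0$. Its Fisher information is therefore
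\[
I:=\E V'(\xi_1)^2=1+\tau^2\int\frac{g'^2\varphi}{1-\tau g}=1+O(\tau^2),
\]
where constants may depend on $\kappa$. The mechanism is
\[
M(x)=PO(O^{\top}Px+B\xi)=Ax+B\,PO\xi,\qquad B=(1+\tau^2)\,\sigma\sqrt{I\ln n/\pi}.
\]

\emph{Privacy.} Changing bit $i$ shifts $\xi$ by $v=\pm O^{\top}Pe_i/B$. Here $\|v\|_\infty=o(1)$, and $t_v:=\sqrt I\,\|v\|_2\le\mu/(1+\tau^2)+o(1)$. The privacy loss is $Z=\sum_j(V(\xi_j+v_j)-V(\xi_j))$. The mechanism is $(\eps,\delta)$-DP if $\E(1-e^{\eps-Z})_+\le\delta$ for all such $v$.

The derivatives $V''$ and $V'''$ are bounded, $\E V'(\xi_1)=0$ and $\E V''(\xi_1)=I$. By Taylor's theorem, $Z=\sum_jv_jV'(\xi_j)+t_v^2/2+o(1)$ in probability. By Lindeberg's theorem, $Z$ is asymptotically $N(t_v^2/2,t_v^2)$, uniformly in $v$. For that law the expectation above equals $\Gamma(t_v)$. Hence
\[
\E(1-e^{\eps-Z})_+\le\Gamma\big(\mu/(1+\tau^2)\big)+o(1)\le\delta
\]
for large $n$.

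\emph{Accuracy.} Row $t$ of $PO$ has squared norm $(\ln t)/\pi+O(1)$. Each of its entries with absolute value in $[c_1,c_2]$ lowers the logarithmic moment generating function at $\pm\theta$ by $\Omega(\tau)$, and no entry raises it. So there is $c_3>0$ such that, for small $\tau$,
\[
\ln\E e^{\pm\theta(PO\xi)_t}\le(\kappa-c_3\tau)\ln t+O(1)\le(\kappa-c_3\tau)\ln n+O(1).
\]
Applying~\eqref{eq:mgf} to $PO\xi$ gives
\[
\E z^*_k\le\frac B\theta(2\kappa-c_3\tau+o(1))\ln n=\Big(1-\frac{c_3\tau}{2\kappa}+O(\tau^2)+o(1)\Big)\frac\sigma\pi\ln n\sqrt{2\ln(n/k)}.
\]
A small enough $\tau$ proves the theorem.
\end{proof}

\end{document}
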